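\documentclass[11pt,titlepage]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hd}[1]{\par\vskip 3mm\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\vskip 2mm}

\begin{document}

\title{When does the regression depth median converge?\\[1ex]
A dichotomy and the price of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deepest fit of Rousseeuw and Hubert (1999) is meant to be a median for regression. Its known limit theorems, however, assume that the linear model is correct or postulate that the population deepest fit is unique.

\vskip 2mm
We determine exactly when these assumptions can be dropped. In simple regression they are never needed. Under the regularity used for the univariate median, the deepest line is unique and strongly consistent, and it has a root-$n$ limiting distribution. That distribution is normal if the regressor is continuous and the conditional median is strictly convex or concave. For a general design, consistency holds for all regular response distributions if and only if the model splits into separate straight lines and location problems.

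\vskip 2mm
The failure in multiple regression is topological and affects every method. With $p$ coefficients, every continuous regression functional has depth at most about $1/(p+1)$ at some distribution where depth about $p/(2p+2)$ is available. For any fixed design with a density, continuity multiplies the shortfall of depth from $1/2$ by at least $p-1$ in the worst case. A weighted average of nearly deepest fits comes arbitrarily close to the factor $p$ and is root-$n$ consistent without any uniqueness or symmetry assumption.

\bigskip
\noindent{\bf AMS Classification:} Primary 62G20; Secondary 62G35, 62J05, 41A52.

\bigskip
\noindent{\bf Key words and phrases:} regression depth, misspecification, uniqueness, consistency, limiting distribution, alternation, qualitative robustness.

\bigskip
\noindent{\bf Running title:} Convergence of the regression depth median.
\end{abstract}

\section{Introduction}

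The halfspace depth of Tukey (1975) defines a median for multivariate data. Its upper level sets are convex, so deepest or nearly deepest points can be averaged without loss of depth. Limit theorems for this median are given in Nolan (1999) and Mass\'e (2002).

Rousseeuw and Hubert (1999) (RH99) carried the idea over to the fitting of
\begin{equation}\label{model}
y=w'\beta+e,\qquad w,\beta\in\R^p,
\end{equation}
where usually $w=(1,x')'$. The maximizer $\beta_n^*$ of their regression depth (RD) has breakdown value $1/3$ at the model (Van Aelst and Rousseeuw, 2000) and attains minimax rates under contamination (Gao, 2020).

He and Portnoy (1998), for lines, and Bai and He (1999) (BH99), for general $p$, obtained the asymptotics of $\beta_n^*$ when the conditional median of $y$ is linear in $w$. Zuo (2018) (Z18) asked under what conditions $\beta_n^*$ is consistent and whether it has a limiting distribution. The consistency theorem of Z18 assumes that the population maximizer is unique. The root-$n$ rate there assumes that depth falls off linearly from its maximum (condition C2$'$). The limit theorem assumes further that every direction attains the depth of the maximizer (condition A2), which for continuous responses again says that the conditional median is linear. But a robust fit is of most interest when (\ref{model}) is only approximate. The univariate median needs none of these assumptions, and it is natural to ask whether its regression analogue does.

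This article settles that question and shows that the answer reflects a limitation of regression estimators in general.

First, for straight lines none of the three assumptions is needed. Uniqueness and C2$'$ hold automatically, and $\sqrt n(\beta_n^*-\beta^*)$ always has a limiting distribution (Theorems 4.1 and 5.1). A convex or concave departure from the model makes that distribution normal.

Second, straight lines are essentially the only such case. Every design that does not split into problems with at most two coefficients admits smooth positive response densities for which $\beta_n^*$ does not converge (Theorems 4.2 and 5.2). Even a unique deepest fit may be estimable only at an arbitrarily slow rate (Theorem 5.3).

Third, no continuous rule avoids the difficulty and stays nearly deepest. Write $B=1-2\RD$, and let $B^*$ be its minimum over $\beta$. For any design in which $x$ has a density, the infimum $c$ of the factors for which some continuous functional $T$ satisfies $B(T)\le cB^*$ at all regular distributions obeys
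\begin{equation}\label{price}
p-1\le c\le p
\end{equation}
(Theorems 6.1 and 6.3). If the design may vary, every continuous functional can be pushed down to depth $1/(p+1)$ while depth $p/(2p+2)$ is available (Theorem 6.2). These two numbers agree for $p=2$, and tend to $0$ and $1/2$ as $p$ grows. Thus high depth and qualitative robustness in the sense of Hampel (1971) are incompatible in multiple regression.

Several earlier works are close to these results. Zuo (2019) showed that sample deepest fits need not be unique and that their average need not be deepest. Mizera and Volauf (2002) studied set-valued continuity of maximum depth estimators, with counterexamples. Schnider and Sober\'on (2023) studied contractibility of depth regions of finite arrangements. Our treatment of lines adapts the Chebyshev alternation argument, and Theorem 5.2 is an analogue of Haar's unicity theorem (see Cheney, 1966). Inconsistency caused by tied optima is known for M-estimators (Freedman and Diaconis, 1982). Topological arguments were used by Ellis (1998) to explain the instability of regression methods near collinear data, and by Chase, Moran and Yehudayoff (2023) and Dixon et al.\ (2023) to limit the replicability of learning algorithms. The fixed point arguments in Section 6 are in that spirit. To our knowledge the dichotomy and the bounds (\ref{price}) are new.

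Section 2 gives definitions and two examples, and Section 3 collects preliminary results. Section 4 treats uniqueness and consistency. Section 5 treats limiting distributions and states the dichotomy. Section 6 establishes the price of continuity. The empirical process results that we use are stated in the Appendix.

\section{Regression depth and the circuits of a design}

Throughout, $w\ne0$, $r(\beta)=y-w'\beta$, $\sgn 0=0$, and $\Phi$ is the standard normal distribution function. The empirical distribution of $n$ independent observations from $P$ is $P_n$.

\hd{Definition 2.1} For a distribution $Q$ of $(w,y)$, the \emph{regression depth} and the \emph{imbalance} of $\beta$ are
\[
\RD(\beta;Q)=\inf_{v\neq0}Q\big(r(\beta)\,v'w\ge0\big),\qquad
B(\beta;Q)=\sup_{v}E_Q\big[\sgn r(\beta)\,\sgn(v'w)\big].
\]
Put $B^*(Q)=\inf_\beta B(\beta;Q)$. A \emph{deepest fit} is a maximizer of $\RD$. By $\beta_n^*$ we mean any measurable choice from the closed convex hull of the deepest fits of $P_n$. This covers both a single deepest fit and the average used in RH99 and Z18.

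\hd{Lemma 2.1} Call $v$ \emph{generic} if $Q(v'w=0)=0$.
\begin{itemize}
\item[(i)] The supremum defining $B$ may be restricted to generic $v$, and
\[2\RD(\beta;Q)=1-B(\beta;Q)+Q(r(\beta)=0).\]
\item[(ii)] $E_Q|\sgn r(\beta)-\sgn r(\gamma)|\le B(\beta;Q)+B(\gamma;Q)$.
\end{itemize}

\noindent\textbf{Proof:} (i) Almost every $u$ is generic by Fubini's theorem. For generic $u$, the vectors $v\pm tu$ are generic for all but countably many $t$, and the average of $\sgn((v\pm tu)'w)$ tends to $\sgn(v'w)$ as $t\to0$. This gives the first claim. The second follows from
\[2\I(r\,v'w\ge0)\ge1+\sgn r\,\sgn(v'w)+\I(r=0),\]
which is an equality a.s.\ for generic $v$.

(ii) The difference $\sgn r(\beta)-\sgn r(\gamma)$ is zero or has the sign of $(\gamma-\beta)'w$. Use the directions $\pm(\gamma-\beta)$. \pend

The \emph{design} $\mu$ is the law of $w$. Its support in $\R^p\setminus\{0\}$ is always assumed to span $\R^p$. We use two conditions on the conditional distribution function $F(\cdot\,|w)$ of $y$.
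\begin{itemize}
\item[] \textbf{E1:} For almost every $w$, $F(\cdot\,|w)$ is continuous and strictly increasing.
\item[] \textbf{E2:} For almost every $w$, $F(\cdot\,|w)$ has a positive continuous density $f(\cdot\,|w)$, and $E\{\|w\|\sup_yf(y|w)\}<\infty$.
\end{itemize}
Let $\cP(\mu)$ be the class of \emph{regular} distributions, those with design $\mu$ that satisfy E2. No linear model is assumed. Under E1, with $m_\beta(w)=1-2F(w'\beta\,|w)$,
\[
B(\beta;P)=1-2\RD(\beta;P)=\sup_vE[m_\beta\,\sgn(v'w)].
\]
The case $B^*=0$ is that of regression symmetry (Rousseeuw and Struyf, 2004).

Multiplying $(w,y)$ by a nonzero scalar that depends on $w$ changes neither $\RD$ nor $B$, and it preserves E1 and E2. We call this \emph{rescaling}. When $p=2$, a linear change of coordinates and a rescaling give $w=(1,x)'$.

\hd{Definition 2.2} A \emph{circuit} is a minimal linearly dependent set of vectors. Let $k(\mu)$ be the largest size of a circuit in the support of $\mu$, or $0$ if there is none.

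\vskip 2mm
Always $k(\mu)\le p+1$. Equality holds if $\mu$ gives no mass to hyperplanes through the origin, for instance if $w=(1,x')'$ and $x$ has a density.

\hd{Lemma 2.2} $k(\mu)\le3$ if and only if $\R^p$ is a direct sum of subspaces of dimension at most two whose union contains the support of $\mu$.

\hd{Proof:} Given such subspaces, each circuit lies in one of them and so has at most three elements. Conversely, let $k(\mu)\le3$ and choose a basis $e_1,\dots,e_p$ from the support. A support point has at most two nonzero coordinates, since otherwise it would form a larger circuit with basis vectors. If support points $a$ and $b$ used the coordinates $\{i,j\}$ and $\{i,l\}$ with $j\ne l$, then $\{a,b,e_j,e_l\}$ would be a circuit. So the pairs of coordinates that occur are disjoint. These pairs and the remaining single coordinates give the subspaces. \pend

\hd{Example 2.1} Let $p\ge2$ and let $\mu$ put masses $\pi_j$ on a circuit $a_1,\dots,a_{p+1}$ with $\sum c_ja_j=0$. The vector $(v'a_j)_j$ ranges over $c^\perp$, which meets every open orthant except those of $c$ and $-c$. Hence, with $M_j=\pi_j\sgn(c_j)\,m_\beta(a_j)$,
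\begin{equation}\label{circuit}
B(\beta;P)=\sum_j|M_j|-2\min_j|M_j|\cdot\I(\text{all $M_j$ have the same sign}).
\end{equation}

\hd{Example 2.2} Fit an additive model to a $2\times2$ experiment with an interaction. That is, $w=(1,x_1,x_2)'$ with $(x_1,x_2)$ uniform on $\{\pm1\}^2$, and $y=\theta x_1x_2+e$ with $\theta>0$ and $e$ independent standard normal. Put $H=2\Phi-1$. Then $M_j=H(d_j)/4$, where the offsets $d_j=\theta-x_1x_2\,w'\beta$ of the four cells are subject only to $\sum d_j=4\theta$.

The function $H$ is odd and is strictly concave on $[0,\infty)$. If some $d_j\le0$, then $4B\ge H(4\theta)$, with equality only when three offsets vanish. If $\min_j d_j=t\in(0,\theta]$, then $4B\ge H(4\theta-3t)+H(t)$, which is strictly concave in $t$. Therefore $4B^*=\min\{H(4\theta),2H(\theta)\}$.

For $\theta\ge0.7$ we have $2H(\theta)>1$, so there are exactly four deepest fits, each passing through three cell medians. As $\theta\to\infty$ their depth tends to $3/8$, while that of their average $\beta=0$ tends to $1/4$.

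\hd{Remarks 2.1}

(I) Example 2.2 shows that $\RD(\cdot\,;P)$ need not be quasi-concave, even with normal errors. In particular, the concavity listed in Lemma 3.1 of Z18 is not available.

(II) Simple regression, and groups with separate intercepts and slopes, have $k(\mu)\le3$. Quadratic regression on at least four points, parallel lines in two groups, and regression on two variables with a joint density have $k(\mu)=4$.

\section{Preliminary results}

Write $\Delta(Q,P)=\sup_\beta|B(\beta;Q)-B(\beta;P)|$ and $\Delta_n=\Delta(P_n,P)$. Note that $\Delta(Q,P)$ is at most twice the total variation distance.

\hd{Lemma 3.1} We have $\Delta_n\to0$ a.s.\ and $E\Delta_n\le C_p/\sqrt n$, where $C_p$ depends only on $p$. Under E1, almost surely every deepest fit $\beta$ of $P_n$ satisfies
\[
B(\beta;P_n)\le B^*(P_n)+p/n,\qquad B(\beta;P)\le B^*(P)+2\Delta_n+p/n.
\]

\noindent\textbf{Proof:} The first sentence follows from T1 of the Appendix. Any $p+1$ design vectors satisfy a linear relation, and under E1 their responses satisfy the same relation with probability zero. So $P_n(r(\beta)=0)\le p/n$ for all $\beta$, a.s. Now apply Lemma 2.1(i). \pend

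\hd{Lemma 3.2} Under E1, $B=B(\cdot\,;P)$ is continuous, $B<1$, and $\{B\le B^*+\eta\}$ is compact for some $\eta>0$. In particular a deepest fit exists. If $\mu$ gives no mass to hyperplanes through the origin, then $B(\beta)\to1$ as $\|\beta\|\to\infty$.

\hd{Proof:} The first two claims follow from $|B(\beta)-B(\gamma)|\le E|m_\beta-m_\gamma|$ and $|m_\beta|<1$.

Suppose $\|\beta_i\|\to\infty$ and $\beta_i/\|\beta_i\|\to v$. Put $V=\{w:v'w=0\}$ and $B_V(\beta)=\sup_uE[m_\beta\sgn(u'w)\I_V]$. The directions $-v+tu$ with $t\downarrow0$ give $B(\beta)\ge-E[m_\beta\sgn(v'w)]+B_V(\beta)$. Hence
\[
\liminf_i B(\beta_i)\ge\mu(V^c)+\inf_\beta B_V(\beta).
\]
This proves the last claim.

For compactness we use induction on $p$. Either $B_V=0$, or $B_V$ is a multiple of the imbalance of the conditional law given $V$, a problem of smaller dimension. So $B_V$ has a minimizer $\gamma$. Since $\mu(V^c)>0$,
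\[
B^*\le B(\gamma)\le E[|m_\gamma|\I_{V^c}]+B_V(\gamma)<\liminf_i B(\beta_i).
\]
Thus no minimizing sequence is unbounded, and the claim follows. \pend

\hd{Lemma 3.3} Under E2, for each $\beta$,
\begin{equation}\label{diff}
E\big|m_{\beta+s}-m_\beta+2f(w'\beta\,|w)\,w's\big|=o(\|s\|).
\end{equation}
If moreover $B(\beta^*;P)=0$, then for some $\kappa>0$ and all $\beta$,
\begin{equation}\label{sharp}
B(\beta;P)-B^*(P)\ge\kappa\min(\|\beta-\beta^*\|,1).
\end{equation}

\noindent\textbf{Proof:} Dominated convergence gives (\ref{diff}). If $B(\beta^*)=0$, Lemma 2.1(ii) gives $B(\beta^*+s)\ge E|m_{\beta^*+s}-m_{\beta^*}|$. The right side is nondecreasing along rays and equals $2E[f(w'\beta^*|w)|w's|]+o(\|s\|)$. The leading term is a norm in $s$. \pend

\section{Uniqueness and consistency}

We begin with $w=(1,x)'$, where $x$ is real and nondegenerate. A \emph{cut} $L$ is a set $(-\infty,t)$, $(-\infty,t]$, $\emptyset$ or $\R$. Put $\sigma_L=2\I_L-1$, and let $\Sigma$ consist of all the functions $\pm\sigma_L$, with the $L^1(\mu)$ semimetric. It is compact, because every sequence of cuts has a monotone subsequence. Each member of $\Sigma$ is a pointwise limit of functions $\sgn(v'w)$, and each of the latter is an average of two members. Hence
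\[
B(\beta;Q)=\sup_{\sigma\in\Sigma}E_Q[\sgn r(\beta)\,\sigma(x)].
\]
The \emph{active set} at $\beta$ is $A(\beta)=\{\sigma\in\Sigma:E[m_\beta\sigma]=B(\beta;P)\}$. Two members of $\Sigma$ are \emph{opposite} if their sum vanishes a.e. If $B(\beta;P)>0$, no two members of $A(\beta)$ are opposite.

\hd{Definition 4.1} An \emph{alternant} is a triple $\pm(\sigma_{L_1},-\sigma_{L_2},\sigma_{L_3})$ with $L_1\subset L_2\subset L_3$ in which no two members are opposite.

\hd{Lemma 4.1}
\begin{itemize}
\item[(i)] Let $D(x)$ be integrable with $\sgn D=\sgn\ell$ for a nonzero affine function $\ell$. Then every alternant has a member $\sigma$ with $E[D\sigma]>0$.
\item[(ii)] Let $q(x)>0$, $E[q\|w\|]<\infty$ and $g(\sigma)=E[q\,w\,\sigma]$. Let $A\subset\Sigma$ be compact with no two members opposite. If $\min_{\sigma\in A}u'g(\sigma)\le0$ for every $u$, then $A$ contains an alternant.
\end{itemize}

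\noindent\textbf{Proof:} (i) By symmetry take the sign $+$ in Definition 4.1. Suppose that all three expectations are at most $0$. Adding them in pairs gives
\[
E[D\,\I_{L_2\setminus L_1}]\ge0,\qquad E[D\,\I_{L_3\setminus L_2}]\le0,\qquad E[D(\I_{L_1}-\I_{L_3^c})]\le0.
\]
The sets $L_2\setminus L_1$, $L_3\setminus L_2$ and $L_1\cup L_3^c$ have positive mass, since no two members are opposite. So $\ell\ge0$ at some point of the first set, and $\ell\le0$ at some point of the second. Thus $\ell$ is strictly decreasing, positive on $L_1$ and negative on $L_3^c$. This contradicts the third inequality.

(ii) By separation, $0$ lies in the convex hull of the compact set $g(A)$. So $E[q\,w\,a]=0$ for a convex combination $a=\sum_{j=1}^N\lambda_j\ep_j\sigma_{L_j}$ of members of $A$, where $\lambda_j>0$, $\ep_j=\pm1$ and $L_1\subset\dots\subset L_N$. If the sequence $(\ep_j)$ changes sign twice, we have an alternant.

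Otherwise, after replacing $a$ by $-a$ if necessary, there is $i\ge1$ with $\ep_j=-1$ exactly for $j\le i$. Then $|a|=1$ on $L_{i+1}\setminus L_i$ if $i<N$, and on $L_1\cup L_N^c$ if $i=N$. In both cases this set has positive mass.

Set $\sigma_L(-\infty)=1$ and $\sigma_L(\infty)=-1$. On the extended line, $a$ first increases and then decreases, and $a(-\infty)=-a(\infty)$. So $\{a\ge0\}$ is an interval containing one of the two ends, and $a\ell\ge0$ on $\R$ for some nonzero affine $\ell$. From $E[qa\ell]=0$ we get $a=0$ a.e.\ outside the zero of $\ell$. Then $E[qa]=0$ gives $a=0$ a.e., a contradiction. \pend

\hd{Theorem 4.1} Let $w=(1,x)'$ and assume E1.
\begin{itemize}
\item[(i)] There is exactly one deepest line $\beta^*$. It is the only $\beta$ for which $B(\beta;P)=0$ or $A(\beta)$ contains an alternant.
\item[(ii)] $\beta_n^*\to\beta^*$ a.s.
\item[(iii)] Under E2, inequality (\ref{sharp}) holds and $\beta_n^*-\beta^*=O_p(n^{-1/2})$.
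\end{itemize}

\noindent\textbf{Proof:} (i) For $\gamma\neq\beta$, the function $m_\gamma-m_\beta$ has the sign of $(\beta-\gamma)'w$. If $A(\beta)$ contains an alternant, Lemma 4.1(i) gives $B(\gamma)>B(\beta)$. If $B(\beta)=0$, Lemma 2.1(ii) gives the same. It remains to show that, when $B^*>0$, the active set of some minimizer contains an alternant.

Assume E2 first. Let $\beta^*$ be a minimizer and put
\begin{equation}\label{g}
g(\sigma)=2E[f(w'\beta^*|w)\,w\,\sigma].
\end{equation}
Suppose that $u'g>0$ on $A(\beta^*)$ for some $u$. By compactness there is $c>0$ such that $u'g\ge c$ on a neighborhood of $A(\beta^*)$, while $E[m_{\beta^*}\sigma]\le B^*-c$ outside it. Then (\ref{diff}) gives $B(\beta^*+tu)<B^*$ for small $t>0$, which is impossible. So Lemma 4.1(ii) applies.

Under E1 alone, let $P^{(i)}$ be the law of $(w,\,y+\|w\|\xi/i)$ with $\xi$ independent standard normal. It satisfies E2. Its conditional distribution functions converge to $F(\cdot\,|w)$ uniformly for almost every $w$, so $\Delta(P^{(i)},P)\to0$. By Lemma 3.2, the deepest lines of $P^{(i)}$ converge along a subsequence to a minimizer $\beta^*$ of $B(\cdot\,;P)$. Along a further subsequence their alternants converge pointwise. The three limits lie in $A(\beta^*)$, so no two are opposite, and they form an alternant.

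(ii) By (i) and Lemma 3.2, the sets $\{B\le B^*+\eta\}$ shrink to $\beta^*$ as $\eta\downarrow0$. Apply Lemma 3.1.

(iii) If $B^*=0$, (\ref{sharp}) is Lemma 3.3. Otherwise let $(\sigma_j)$ be an alternant in $A(\beta^*)$. By (\ref{diff}),
\[B(\beta^*+s)-B^*\ge\max_j\{-s'g(\sigma_j)\}-o(\|s\|).\]
The maximum is positive for $s\ne0$ by Lemma 4.1(i). This gives (\ref{sharp}) near $\beta^*$, and the shrinking noted in (ii) extends it to all $\beta$. The rate follows from Lemma 3.1. \pend

\hd{Remarks 4.1}

(I) Parts (i) and (ii) place no restriction on the law of $x$, which may have atoms or heavy tails. They remove the uniqueness hypothesis from Theorem 4.1 of Z18 when $p=2$.

(II) Inequality (\ref{sharp}) gives condition C2$'$ of Z18. For lines that condition is therefore automatic under E2.

\vskip 3mm
We turn to general $p$. The next construction embeds a version of Example 2.1 in an arbitrary design.

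Let $a_1,\dots,a_k$, $k\ge3$, be a circuit in the support of $\mu$. After rescaling, $\|w\|=1$ and $\sum c_ja_j=0$ with all $c_j>0$. Consequently
\begin{equation}\label{some}
\min_j a_j'\beta\le0\quad\text{for every }\beta.
\end{equation}
Choose $u_1,\dots,u_k$ with $a_j'u_l=3$ for $j\ne l$, and put $R=\max_l\|u_l\|\ge3$. Since $E[ww']$ is positive definite, there are $c_0>0$ and $R_1\ge R$ such that $\mu(|w'\beta|>R+1)\ge c_0$ whenever $\|\beta\|\ge R_1$. Let $N_j$ be disjoint balls about the $a_j$ of radius at most $1/(2R_1)$. Fix $\eta\in(0,1)$ and $\ep>0$ with $\ep\le c_0/20$ and $\ep\le\min_j\mu(N_j)/6$.

Take distribution functions $F_0,F_1$ with bounded smooth densities as follows, and write $h_i=1-2F_i$.
\begin{itemize}
\item $F_0$ is symmetric with positive density, $|h_0|\le\eta\ep$ on $[-R,R]$, and $|h_0|\ge1/2$ outside $[-R-1,R+1]$.
\item $F_1$ gives mass $1/2$ to each of $[1,2]$ and $[R,R+1]$.
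\end{itemize}
For $\pi\in[0,3]^k$, let $\lambda(w)=\ep\pi_j/\mu(N_j)$ on $N_j$ and $\lambda(w)=0$ elsewhere, so that $\lambda\le1/2$. Let $P_\pi$ have design $\mu$ and conditional distribution $(1-\lambda)F_0+\lambda F_1$. Then $P_\pi$ is affine in $\pi$, and it is regular also after the rescaling is undone. Finally put
\[
z_0(\beta)=\ep^{-1}E|h_0(w'\beta)|,\qquad z_j(\beta)=E\big(|h_1(w'\beta)|\ \big|\ w\in N_j\big),\quad 1\le j\le k.
\]

\hd{Lemma 4.2} For all $\pi$ and $\beta$, with sums and minima over $1\le j\le k$,
\begin{equation}\label{two}
\tfrac12z_0+\sum_j\pi_jz_j-2\min_j\pi_jz_j-2\eta\ \le\ \ep^{-1}B(\beta;P_\pi)\ \le\ z_0+\sum_j\pi_jz_j.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $B^*(P_\pi)\le\ep(\min_j\pi_j+\eta)$.
\item[(ii)] If $B(\beta;P_\pi)\le2\ep$ and $a_j'\beta\le1/2$, then $z_j(\beta)=1$.
\end{itemize}

\noindent\textbf{Proof:} We have $m_\beta=(1-\lambda)h_0(w'\beta)+\lambda h_1(w'\beta)$. The upper bound follows from $B\le E|m_\beta|$.

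For the lower bound let $l$ minimize $\pi_lz_l$, and take $v=u_l-\beta$. If $|w'\beta|>R$, then $v'w$ has the sign of $h_0(w'\beta)$. Otherwise $|h_0(w'\beta)|\le\eta\ep$. In both cases
\[(1-\lambda)h_0(w'\beta)\sgn(v'w)\ge\tfrac12|h_0(w'\beta)|-2\eta\ep.\]
For $w\in N_j$ with $j\ne l$, the value $w'u_l$ lies in $[2,R]$, where the nonincreasing function $h_1$ vanishes. Hence $h_1(w'\beta)\sgn(v'w)=|h_1(w'\beta)|$ there. On $N_l$ this product is at least $-|h_1(w'\beta)|$. Integration gives (\ref{two}).

For (i), note that $z_0(u_l)\le\eta$ and $z_j(u_l)=0$ for $j\ne l$.

For (ii), $\|\beta\|\ge R_1$ would give $z_0\ge10$ and hence $B>2\ep$. So $\|\beta\|<R_1$. Then $w'\beta\le1$ on $N_j$, and $h_1(w'\beta)=1$ there. \pend

\hd{Theorem 4.2} Let $k(\mu)\ge4$. There is $P\in\cP(\mu)$, with smooth conditional densities and with maximal depth as close to $1/2$ as desired, that has more than one deepest fit. Under this $P$,
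\[
\liminf_{n\to\infty}\ \inf_{b\in\R^p}\Pr\big(\|\beta_n^*-b\|\ge1/4\big)>0.
\]

\noindent\textbf{Proof:} Use the construction with $k\ge4$, $\eta=1/(2400k)$ and $\ep$ as small as desired. Let $\pi(t)=(t,1,3,\dots,3)$ and $P^t=P_{\pi(t)}$ for $0\le t\le2$. For $i=1,2$ put
\begin{align*}
\Omega_i&=\{\beta: a_i'\beta\le0,\ \ a_j'\beta\ge1/2\text{ for }j\ne i\},\\
K_i&=\{\beta\in\Omega_i: z_i=1,\ \ z_j\le8\eta\text{ for }j\in\{0,\dots,k\}\setminus\{i\}\}.
\end{align*}
The $\Omega_i$ are closed, convex and at distance at least $1/2$ from each other. The set $K_i$ contains $u_i$. It is compact, because the $z_j$ are continuous and $z_0\le8\eta$ forces $\|\beta\|<R_1$. Since $k\ge4$, (\ref{two}) gives
\begin{equation}\label{pair}
\ep^{-1}B\ge\tfrac12z_0+\pi_iz_i+\pi_jz_j-2\eta\qquad(1\le i\ne j\le k).
\end{equation}

\emph{Location of the nearly deepest fits.} Let $t\in[1/2,3/2]$ and $B(\beta;P^t)\le B^*(P^t)+\eta\ep$. By Lemma 4.2(i), $B(\beta;P^t)\le\ep(\min(t,1)+2\eta)$. By (\ref{some}) and Lemma 4.2(ii), some $i$ has $a_i'\beta\le0$ and $z_i=1$. Now (\ref{pair}) forces $i\in\{1,2\}$ and $z_0/2+\pi_jz_j\le4\eta$ for $j\ne i$. In particular $z_j<1$, so $a_j'\beta>1/2$. Thus $\beta\in K_1\cup K_2$.

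\emph{A tie.} For $\beta\in K_i$ and all $t\in[0,2]$, (\ref{two}) and (\ref{pair}) give
\[|\ep^{-1}B(\beta;P^t)-\pi_i(t)|\le24k\eta=0.01.\]
The function inside the absolute value is convex in $t$. It is therefore Lipschitz with constant $0.04$ on $[1/2,3/2]$. Hence, on that interval,
\[
D(t)=\ep^{-1}\Big\{\min_{K_1}B(\cdot\,;P^t)-\min_{K_2}B(\cdot\,;P^t)\Big\}
\]
differs from $t-1$ by a function that is bounded by $0.02$ and has Lipschitz constant $0.08$. So $D$ has a zero $t_0\in[0.98,1.02]$ and increases with slope at least $1/2$. The distribution $P=P^{t_0}$ has deepest fits in both $K_1$ and $K_2$.

\emph{Both sides are visited.} Let $t=t_0+c/\sqrt n$. By Lemma 3.1 we can fix $c$ so that, for large $n$,
\[2\Delta(P_n,P^t)+p/n<\min\{\eta\ep,\ \ep c/(2\sqrt n)\}\]
with probability at least $1/2$ under $P^t$. On this event all sample deepest fits lie in $K_2$, so $\beta_n^*\in\Omega_2$. Comparing mixture weights gives $|dP^t/dP-1|\le2|t-t_0|$. Thus the likelihood ratio of the sample has second moment at most $e^{4c^2}$ under $P$. By the Cauchy--Schwarz inequality, $\Pr(\beta_n^*\in\Omega_2)\ge e^{-4c^2}/4$ under $P$. The choice $t=t_0-c/\sqrt n$ gives the same bound for $\Omega_1$. Every $b$ is at distance at least $1/4$ from one of these two sets. \pend

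\section{Limiting distribution}

Return to $w=(1,x)'$ and assume E2. Let $A=A(\beta^*)$, and let $g$ be as in (\ref{g}). By T1 of the Appendix,
\[G_n(\sigma)=\sqrt n\,(P_n-P)[\sgn r(\beta^*)\,\sigma]\]
converges weakly in $l^\infty(\Sigma)$ to a centered Gaussian process $G$ with continuous odd paths. For $\sigma,\tilde\sigma\in A$ its covariance is $E[\sigma\tilde\sigma]-(B^*)^2$.

\hd{Theorem 5.1} Let $w=(1,x)'$ and assume E2. The function
\[\Psi(s)=\max_{\sigma\in A}\{G(\sigma)-s'g(\sigma)\}\]
has a unique minimizer $\widehat s$, and $\sqrt n(\beta_n^*-\beta^*)\xrightarrow{d}\widehat s$.

If $A$ has exactly three members $\sigma_1,\sigma_2,\sigma_3$ up to null sets, then
\begin{equation}\label{normal}
\widehat s\sim N\big(0,\ J^{-1}E[\zeta\zeta'](J^{-1})'\big),\qquad J=2E[f(w'\beta^*|w)\,\zeta w'],
\end{equation}
where $\zeta=(\sigma_1-\sigma_3,\ \sigma_2-\sigma_3)'$.

\hd{Proof:} \emph{Uniqueness.} For $u\ne0$ we have $\max_A\{-u'g\}>0$. This follows from Lemma 4.1(i) if $B^*>0$, and from $A=\Sigma$ if $B^*=0$. So $\Psi$ has a minimizer $\widehat s$. Let $A_0\subset A$ be the set on which the maximum is attained at $\widehat s$. As in the proof of Theorem 4.1, no $u$ has $u'g>0$ throughout $A_0$.

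If no two members of $A_0$ are opposite, then $A_0$ contains an alternant by Lemma 4.1(ii). Lemma 4.1(i) then gives $\Psi(\widehat s+u)>\Psi(\widehat s)$ for $u\ne0$.

If two members are opposite, then $B^*=0$, $A=\Sigma$ and, by oddness, $\Psi(\widehat s)=0$. The odd function $G-\widehat s\,'g$ is then identically zero. So $\Psi(\widehat s+u)=\max_A\{-u'g\}>0$ for $u\neq0$.

\emph{Convergence.} By asymptotic equicontinuity (T1) and (\ref{diff}), uniformly in $\sigma\in\Sigma$ and in bounded $s$,
\[
\sqrt n\big\{P_n[\sgn r(\beta^*+s/\sqrt n)\,\sigma]-B^*\big\}
=\sqrt n\{E[m_{\beta^*}\sigma]-B^*\}+G_n(\sigma)-s'g(\sigma)+o_p(1).
\]
The first term on the right is nonpositive and vanishes on $A$. It tends to $-\infty$ uniformly outside each neighborhood of $A$. Take the supremum over $\sigma$ and apply T2. This shows that
\[\Psi_n(s)=\sqrt n\{B(\beta^*+s/\sqrt n;P_n)-B^*\}\]
converges weakly to $\Psi$, uniformly on compact sets.

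After centering and scaling, the sample deepest fits minimize $\Psi_n$ to within $p/\sqrt n$ by Lemma 3.1. They are bounded in probability by (\ref{sharp}) and the same lemma. Choose two of them whose distance is at least half the diameter of their set, and apply T3 to $\Psi_n(s)+\Psi_n(\tilde s)$. The pair converges in distribution to $(\widehat s,\widehat s)$. So the set of sample deepest fits has diameter $o_p(n^{-1/2})$, and the limit holds for every point of its closed convex hull.

\emph{Three active members.} In this case $B^*>0$, since $\Sigma$ consists of opposite pairs. So $A_0=A$ is an alternant, and the three values $G(\sigma_j)-\widehat s\,'g(\sigma_j)$ are equal. That is,
\[J\widehat s=\big(G(\sigma_1)-G(\sigma_3),\ G(\sigma_2)-G(\sigma_3)\big)',\]
and the right side has covariance $E[\zeta\zeta']$. If $Ju=0$, the three numbers $u'g(\sigma_j)$ are equal. Lemma 4.1(i), applied to $u$ and $-u$, then forces $u=0$. So $J$ is invertible. \pend

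\hd{Corollary 5.1} In addition, let $x$ have no atoms. Let the conditional median of $y$ be strictly convex or strictly concave on an interval carrying $x$. Then the deepest line meets the median curve at two points $x_1<x_2$, and (\ref{normal}) holds with $\zeta=(\I(x>x_1),\ \I(x<x_2))'$.

\hd{Proof:} Consider the convex case. The function $m_{\beta^*}$ has the sign of the median curve minus the line. So it is negative on an interval, with endpoints $x_1\le x_2$, and positive a.e.\ elsewhere. In particular $B^*>0$.

As $L$ gains mass, $E[m_{\beta^*}\sigma_L]$ increases strictly up to $x_1$, decreases strictly up to $x_2$, and increases strictly afterwards. Since $\sigma_\R=-\sigma_\emptyset=1$, the only possible members of $A$ are
\[\sigma_1=\sigma_{(-\infty,x_1)},\qquad\sigma_2=-\sigma_{(-\infty,x_2)},\qquad\sigma_3=1.\]
By Theorem 4.1 all three are active. No two are opposite, so the three intervals determined by $x_1$ and $x_2$ have positive mass. The vector $\zeta$ of Theorem 5.1 is $-2$ times the stated one, and this factor cancels in (\ref{normal}). \pend

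We can now state the dichotomy.

\hd{Theorem 5.2} For a design $\mu$ in any dimension, the following are equivalent.
\begin{itemize}
\item[(a)] $k(\mu)\le3$.
\item[(b)] Every $P\in\cP(\mu)$ has a unique deepest fit.
\item[(c)] For every $P\in\cP(\mu)$, $\beta_n^*$ converges in probability to a constant.
\item[(d)] For every $P\in\cP(\mu)$, there is $b$ such that $\sqrt n(\beta_n^*-b)$ converges in distribution.
\item[(e)] A deepest fit can be chosen on $\cP(\mu)$ continuously in total variation.
\end{itemize}

\noindent\textbf{Proof:} Assume (a), and use coordinates adapted to the subspaces $V_l$ of Lemma 2.2. Each $V_l$ has positive mass. The blocks of $v$ can be chosen independently, so
\[B(\beta;Q)=\sum_lQ(V_l)\,B\big(\beta_l;Q(\cdot\,|V_l)\big)\]
for $Q=P$ and $Q=P_n$. The same decomposition holds for $\RD$ by Lemma 2.1(i). The deepest fits are therefore found block by block.

Theorems 4.1 and 5.1 cover the blocks of dimension two. A block of dimension one is the median problem for $y/w$, which has a positive continuous density. Given the block counts the subsamples are independent, and the counts divided by $n$ tend to $\mu(V_l)$. This proves (b), (c) and (d). By Lemma 3.2, a unique minimizer of $B(\cdot\,;P)$ is continuous with respect to $\Delta$, which proves (e).

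If (a) fails, Theorem 4.2 contradicts (b), (c) and (d), and Theorem 6.1 below contradicts (e). \pend

For $p\ge3$, uniqueness gives consistency by Lemmas 3.1 and 3.2. It gives no rate, however, for $\beta_n^*$ or for any other estimator. The last step of the next proof is the usual diagonal argument for slow rates, as in Devroye (1982).

\hd{Theorem 5.3} Let $p\ge3$, and let $\mu$ be uniform on a circuit of $p+1$ points, as in Example 2.2. Let $\widehat\beta_n$ be any estimators and let $0<\delta_n\to0$. There is $P\in\cP(\mu)$, with smooth conditional densities and a unique deepest fit $\beta^*$, such that
\[\Pr(\|\widehat\beta_n-\beta^*\|>\delta_n)\ge1/3\quad\text{for infinitely many }n.\]

\noindent\textbf{Proof:} Put $k=p+1$, $c=1/(4k)$ and $\alpha=(k-3)/(k-1)>0$. Rescale so that $\sum a_j=0$. The numbers $t_j=a_j'\beta$ are then subject only to $\sum t_j=0$. Choose bounded positive smooth densities in the $k$ cells such that $h_j=1-2F(\cdot\,|a_j)$ satisfies
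\[h_1(t)=2c-\alpha t,\qquad h_j(t)=c-t\quad(j\ge2)\]
wherever the right side lies in $[-1/2,1/2]$. Let $U$ be this range of $t$ for $j=1$.

Let $\phi\ge0$ be smooth and supported in a fixed compact neighborhood of $U$. Suppose its $C^1$ norm is so small that $\phi\le1/4$ and $h_1'+\phi'<0$. Let $P^\phi$ be obtained by replacing $h_1$ with $h_1+\phi$. Suppose also that the zero set $Z$ of $\phi$ in $U$ is a nonempty subset of $[-c/2,c/2]$. We claim that the deepest fits of $P^\phi$ form the set
\[S(Z)=\{\beta: t_1\in Z,\ t_2=\dots=t_k\}.\]

Write $m_j=m_\beta(a_j)$. On $S(Z)$ we have $m_1\ge m_2=\dots=m_k>0$, so (\ref{circuit}) gives $kB=m_1+(k-3)m_2=(k-1)c$. By (\ref{circuit}) again, a deepest fit has $\max_j|m_j|\le kB<1/4$. All its $t_j$ therefore lie in the linear ranges, and
\[
kB\ge\max_{l\ge2}\Big\{\sum_jm_j-2m_l\Big\}\ge m_1+\alpha\sum_{j\ge2}m_j=(k-1)c+\phi(t_1).
\]
The second inequality replaces a maximum by an average, and it is strict unless $m_2=\dots=m_k$. This proves the claim.

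Start with $\phi_0$ whose zero set in $U$ is $Z_0=[-c/2,c/2]$. Given $\phi_i$ with zero set an interval $Z_i$, let $Z'$ and $Z''$ be the closed outer thirds of $Z_i$. Choose $n_i>n_{i-1}$ such that $2\delta_{n_i}$ is less than the distance between $S(Z')$ and $S(Z'')$. For one of the two thirds, which we call $Z_{i+1}$, the estimator $\widehat\beta_{n_i}$ is farther than $\delta_{n_i}$ from $S(Z_{i+1})$ with probability at least $1/2$ under $P^{\phi_i}$.

Put $\phi_{i+1}=\phi_i+\psi_i$, where $\psi_i\ge0$ is smooth and vanishes in $U$ exactly on $Z_{i+1}$. Take the $\psi_i$ so small that $\phi=\lim\phi_i$ is smooth and admissible, and that $P^{\phi_i}$ and $P^{\phi_{i+1}}$ are within $2^{-i}/(12n_i)$ in total variation. Then $P=P^\phi$ has the single deepest fit $S(\bigcap_i Z_i)$. Samples of size $n_i$ from $P$ and from $P^{\phi_i}$ are within $1/6$ in total variation, and the theorem follows. \pend

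\hd{Remarks 5.1}

(I) When $B^*=0$ we have $A=\Sigma$, and Theorem 5.1 gives the limit of He and Portnoy (1998), BH99 and Z18 for lines. Condition A2 of Z18 fails whenever $B^*>0$.

(II) In Corollary 5.1, the deepest line has equally many positive and negative residuals, in probability mass, on each of $\{x>x_1\}$ and $\{x<x_2\}$. It thus behaves like the catline of Hubert and Rousseeuw (1998), with the crossing points in place of the tertiles.

(III) Theorems 4.2 and 5.3 rule out a general limit theorem for multiple regression. They do not say that the distributions constructed there are typical.

\section{The price of continuity}

One might hope to avoid Theorem 4.2 by breaking ties differently, or by using another method that is almost as deep. In this section a functional is called \emph{continuous} if it is continuous in total variation. This is weaker than the weak continuity associated with qualitative robustness. No equivariance is assumed.

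\hd{Theorem 6.1} Let $k=k(\mu)\ge3$, and let $T:\cP(\mu)\to\R^p$ be continuous. For every $c\in[0,k-2)$ there is $P\in\cP(\mu)$ with
\[B(T(P);P)>c\,B^*(P).\]

\noindent\textbf{Proof:} Use the distributions $P_\pi$ of Lemma 4.2, with $\pi$ in the probability simplex. Define
\[\chi_j(\beta)=\frac{(1/2-a_j'\beta)_+}{\sum_i(1/2-a_i'\beta)_+}.\]
The denominator is positive by (\ref{some}). So $\pi\mapsto\chi(T(P_\pi))$ is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $\pi$. Put $\beta=T(P_\pi)$.

Whenever $\pi_j>0$ we have $a_j'\beta<1/2$. By Lemma 4.2(ii), either $B(\beta;P_\pi)>2\ep$ or $\pi_jz_j(\beta)=\pi_j$ for all $j$. In both cases, (\ref{two}) and Lemma 4.2(i) give
\[
B(\beta;P_\pi)\ge\ep\Big(\frac{k-2}{k}-2\eta\Big),\qquad B^*(P_\pi)\le\ep\Big(\frac1k+\eta\Big).
\]
Take $\eta$ small. \pend

If the design may vary, the loss is large in absolute terms, and it occurs with normal errors. There is also a finite-sample statement: no estimator can concentrate near a deep fit at all distributions. Let $\cP_0$ be the union of the classes $\cP(\mu)$ over designs that give no mass to hyperplanes through the origin.

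\hd{Theorem 6.2} Let $p\ge2$ and $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] For every continuous $T:\cP_0\to\R^p$ there is $P\in\cP_0$ with
\[\RD(T(P);P)\le\frac1{p+1}+\eta,\qquad\max_\beta\RD(\beta;P)\ge\frac{p}{2(p+1)}-\eta.\]
\item[(ii)] For every $n$, every $R>0$ and every estimator $\widehat\beta_n$, possibly randomized, there is $P\in\cP_0$ with $B^*(P)\le1/(p+1)+\eta$ and
\[B(b;P)\ge\frac{p-1}{p+1}\,\Pr\big(\|\widehat\beta_n-b\|\le R\big)-\eta\qquad\text{for all }b\in\R^p.\]
\end{itemize}
In both parts $w=(1,x')'$, and $P$ is within $1/(p+1)+\eta$ in total variation of a linear model with standard normal errors.

\hd{Proof:} Put $k=p+1$. Take a circuit $a_j=(1,x_j')'$, $1\le j\le k$, with $\sum c_ja_j=0$, and put $s_j=\sgn c_j$. Let $\Lambda=1+\max_j\|a_j\|$. Choose $M>0$ with $2\Phi(M/2-\Lambda R)-1\ge1-\eta$, taking $R=1$ in part (i). Let $u_l$ solve $a_j'u_l=Ms_j$ for $j\ne l$. Let $C_j=\{(1,x')':\|x-x_j\|\le\rho\}$, where $\rho\in(0,1]$ is so small that the $C_j$ are disjoint and the following hold.
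\begin{itemize}
\item[(1)] Any vectors $w_j\in C_j$ satisfy a linear relation whose coefficients have the signs $s_j$.
\item[(2)] Every sign vector other than $\pm(s_j)$ is taken on $C_1,\dots,C_k$ by some function $\sgn(v'w)$.
\item[(3)] $\rho\max_l\|u_l\|\le\eta$.
\end{itemize}
Property (1) is attainable because the coefficients are nonzero minors, and (2) by Example 2.1.

For $\pi$ in the simplex, define $Q_\pi\in\cP_0$ as follows. Choose $j$ with probability $\pi_j$, take $w$ uniform on $C_j$, and let $y=Ms_j+e$ with $e$ independent standard normal. If $\pi_l$ is the smallest weight, (3) gives $B(u_l;Q_\pi)\le1/k+\eta$. The same quantity bounds the total variation distance from the model $y=w'u_l+e$ with the same design.

Put $d_j(\beta)=M-\max_{w\in C_j}s_jw'\beta$. This function has Lipschitz constant $\Lambda$, and (1) gives $\max_jd_j(\beta)\ge M$. Let $\chi(\beta)$ be the probability vector proportional to $((d_j(\beta)-M/2)_+)_j$.

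For (ii), the map $\pi\mapsto E_{Q_\pi}\chi(\widehat\beta_n)$ is continuous. Let $\pi$ be a fixed point and put $P=Q_\pi$. Given $b$, let $I=\{j:d_j(b)>M/2-\Lambda R\}$. When $\|\widehat\beta_n-b\|\le R$, the vector $\chi(\widehat\beta_n)$ is supported on $I$. Therefore
\[\sum_{j\in I}\pi_j\ge\Pr(\|\widehat\beta_n-b\|\le R).\]
Let $M_j=E[\sgn r(b)\,\I(w\in C_j)]$. For $j\in I$ we have $s_jM_j\ge(1-\eta)\pi_j$. By (2),
\[
B(b;P)\ge\sum_j|M_j|-2\min_j|M_j|\ge\Big(1-\frac2k\Big)\sum_j|M_j|\ge\frac{p-1}{p+1}(1-\eta)\sum_{j\in I}\pi_j.
\]
This proves (ii).

For (i), take a fixed point of $\pi\mapsto\chi(T(Q_\pi))$, and put $P=Q_\pi$ and $b=T(P)$. Then $\sum_{j\in I}\pi_j=1$, and the last display gives the bound on $\RD=(1-B)/2$. \pend

Theorem 6.1 is sharp to within one unit on $\cP_0$. The reason is the following substitute for convexity of the depth regions.

\hd{Lemma 6.1} Assume E1. If $B(\cdot\,;P)\le\delta$ on a compact set $K$, then $B(\cdot\,;P)\le p\delta$ on the convex hull of $K$.

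\hd{Proof:} Fix $\beta$ in the hull and a generic $v$. The function $t\mapsto E[\sgn r(\beta-tv)\sgn(v'w)]$ is nondecreasing. So it suffices to bound it at the last point $\gamma$ of the hull on the ray $\{\beta-tv:t\ge0\}$. This point lies in a supporting hyperplane. By Carath\'eodory's theorem it is a convex combination of $p$ points $\gamma_1,\dots,\gamma_p$ of $K$.

Let $E_i=\{r(\gamma_i)v'w>0\}$, numbered so that $P(E_1)$ is largest. Then $P(E_1)\le(1+\delta)/2$. By Lemma 2.1(ii), the symmetric difference of $E_i$ and $E_1$ has probability at most $\delta$. Hence $P(E_i\setminus E_1)\le\delta/2$. Since $\{r(\gamma)v'w>0\}\subset\bigcup_iE_i$,
\[
E[\sgn r(\gamma)\sgn(v'w)]\le2\Big\{\frac{1+\delta}2+(p-1)\frac\delta2\Big\}-1=p\delta.
\]
\pend

Fix $\tau\in(0,1)$. For $Q\in\cP_0$ or an empirical distribution $Q$, define
\begin{gather*}
\bar B(Q)=B^*(Q)+\tau B^*(Q)\{1-B^*(Q)\},\qquad W_Q(\beta)=\big(\bar B(Q)-B(\beta;Q)\big)_+,\\
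T_\tau(Q)=\int\beta\,W_Q(\beta)\,d\beta\Big/\int W_Q(\beta)\,d\beta.
\end{gather*}
If $W_Q$ has integral zero or unbounded support, let $T_\tau(Q)$ be a minimizer of $B(\cdot\,;Q)$ instead. Depth weighted means are familiar in location (Zuo, Cui and He, 2004). Here the average is taken over the parameter space.

\hd{Theorem 6.3} The functional $T_\tau$ is continuous on $\cP_0$. For every $P\in\cP_0$,
\[B(T_\tau(P);P)\le(1+\tau)\,p\,B^*(P).\]
Moreover $T_\tau(P_n)\to T_\tau(P)$ a.s., and $T_\tau(P_n)-T_\tau(P)=O_p(n^{-1/2})$.

\hd{Proof:} By Lemma 3.2, $\bar B(P)<1$ and the set $\{B(\cdot\,;P)\le\bar B(P)\}$ is compact. The point $T_\tau(P)$ lies in its convex hull, so Lemma 6.1 gives the inequality.

By Lemma 3.1, all other assertions follow once we show that
\begin{equation}\label{lip}
\|T_\tau(Q)-T_\tau(P)\|\le C\Delta
\end{equation}
when $\Delta=\Delta(Q,P)$ is small, with $C$ depending only on $P$ and $\tau$. Note that $|\bar B(Q)-\bar B(P)|\le2\Delta$, and hence $|W_Q-W_P|\le3\Delta$.

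If $B^*(P)>0$, then $W_P$ is continuous and not identically zero. For small $\Delta$, both weights vanish outside the compact set $\{B(\cdot\,;P)\le(1+\bar B(P))/2\}$. This gives (\ref{lip}).

If $B^*(P)=0$, then $T_\tau(P)=\beta^*$, and $T_\tau(Q)$ lies in the closed convex hull of $\{B(\cdot\,;P)\le3\Delta\}$. Now (\ref{lip}) follows from Lemma 3.3. \pend

\hd{Remarks 6.1}

(I) Designs in $\cP_0$ have $k(\mu)=p+1$. So Theorems 6.1 and 6.3, with $\tau\downarrow0$, prove (\ref{price}) for $p\ge2$. The lower bound is exact for $p=2$ by Theorem 5.2. We do not determine the exact constant for $p\ge3$.

(II) A fit of depth at least $1/(p+1)$ exists for every data set (Amenta et al., 2000; Mizera, 2002). Theorem 6.2 says that a continuous functional cannot guarantee more than this, even within about $1/(p+1)$ of a normal linear model.

(III) Continuity is forced by locally uniform consistency. Suppose that, for some $n$, an estimator is within $\delta$ of $T$ with probability at least $2/3$ under both $P$ and $Q$. If $P$ and $Q$ are less than $1/(3n)$ apart in total variation, then $\|T(P)-T(Q)\|\le2\delta$. So Theorems 6.1 and 6.2(i) apply to the limit of every locally uniformly consistent regression estimator.

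\begin{center}
{\Large\textbf{Appendix: Results from empirical process theory}}
\end{center}

The references are to van der Vaart and Wellner (1996) (VW96). Outer probabilities are used where needed.

\hd{T1} [Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1, VW96] Let $\mathcal F$ consist of the functions $\sgn r(\beta)\sgn(v'w)$ and, when $w=(1,x)'$, also the functions $\sgn r(\beta)\,\sigma(x)$ with $\sigma\in\Sigma$. Each is a difference of indicators of sets formed from a bounded number of halfspaces, and such sets form a VC class. Consequently $\sup_{\mathcal F}|(P_n-P)h|$ tends to zero a.s.\ and has expectation at most $C_p/\sqrt n$ for every $P$. The process $\sqrt n(P_n-P)$ on $\mathcal F$ is asymptotically equicontinuous in $L^2(P)$, and it converges weakly to a $P$-Brownian bridge with uniformly continuous paths.

\hd{T2} [Extended continuous mapping, Theorem 1.11.1, VW96] Let $X_n\xrightarrow{d}X$, where $X$ is separable and takes values in a set $\mathbb D_0$. If $\varphi_n(h_n)\to\varphi(h)$ whenever $h_n\to h\in\mathbb D_0$, then $\varphi_n(X_n)\xrightarrow{d}\varphi(X)$.

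\hd{T3} [Argmax theorem, Theorem 3.2.2, VW96] Let processes $\Psi_n$ on a Euclidean space converge weakly to $\Psi$ in $l^\infty(K)$ for every compact $K$. Suppose that $\Psi$ a.s.\ has continuous paths and a unique minimizer $\widehat s$. If $\widehat s_n=O_p(1)$ and $\Psi_n(\widehat s_n)\le\inf\Psi_n+o_p(1)$, then $\widehat s_n\xrightarrow{d}\widehat s$.

\end{document}
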